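# Stochastic Regret Minimization When Several Arms Are Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian multi-armed bandit with independent arms, Thompson Sampling makes at most twice as many mistakes as the optimal decision policy, where a mistake is a play of any arm other than the best. It does this using only the current posterior over the mean rewards. We ask what remains of this guarantee when any of the $k$ best arms counts as correct.

Thompson Sampling then has no finite approximation ratio, already for $k=2$. We give a different policy that also uses only the current posterior, and show that it is a $\big(\frac{k(k+1)}2+3k\big)$-approximation for every product prior, number of arms and horizon. We also show that for $k\ge2$, no policy that is unaware of the reward likelihoods can improve on the ratio $\frac{k(k+1)}2+1$. The best ratio is therefore $(1+o(1))k^2/2$. In contrast, if an arm is correct when it is within $\varepsilon$ of the best, and at most $s$ arms are correct at once, the best ratio lies between $s$ and $4s$.

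**Keywords:** Probability matching; Multi-armed bandits; Approximation algorithms

## 1. Introduction

Suppose a color is drawn from a known distribution and a subject has to guess it. A subject who draws the guess from the same distribution errs at most twice as often as one who names the likeliest color. Guha and Munagala (2014) asked whether this property of *probability matching* survives learning. They counted the plays of a multi-armed bandit (MAB) policy that miss the best arm, and conjectured that Thompson Sampling (TS) is within a factor 2 of the dynamic program that minimizes the expected count. They proved this for two arms and for Bernoulli point priors. Sellke and Valiant (2026) proved it for all independent priors.

Both papers require that exactly one arm be correct. The first excludes ties. The second designates one best arm and charges for playing any other, even a tied one. In many applications, however, the second or third best option is perfectly acceptable.

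Forgiving such plays destroys the guarantee. Suppose either of the two best arms is correct. Let two arms have known means $2$ and $1$, and let a third have mean $0$ or $3$ with equal probability. The first arm is always correct, so the optimum makes no mistakes. The very first play of TS is a mistake with probability $1/4$. Playing a random one of the two best arms in a posterior sample also makes mistakes.

This raises two questions. *Is there an analogue of probability matching, with a ratio independent of the number of arms and the horizon, when any of the $k$ best arms will do? If so, what replaces the factor 2?* We show that there is one, and that the factor is asymptotically $k^2/2$.

### 1.1. Preliminaries and Definitions

**Problem 1 (BAYESIAN MAB)** *There are $n$ arms, whose parameters $\theta_1,\dots,\theta_n$ are drawn from a product prior $\mathcal D$. Plays of arm $i$ yield i.i.d. rewards from a distribution $D_i(\theta_i)$ with mean $\mu_i$. At each step $t=1,\dots,T$, a policy plays one arm $a_t$ and observes its reward.*

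We write $\mathcal D_t$ for the posterior just before step $t$. It is again a product distribution.

**Definition 1 (GOOD ARMS)** *Fix an integer $k\ge1$ and a real $\varepsilon\ge0$. Arm $j$* **beats** *arm $h$ if $\mu_j>\mu_h+\varepsilon$. Let $b_h$ be the number of arms that beat $h$. The set of* **good** *arms is $S=\{h: b_h<k\}$. Under the current distribution, let $q_h=\Pr[h\in S]$ and $\eta_h=1-q_h$.*

Two cases are of main interest. In the **top-$k$ problem**, $\varepsilon=0$ and the means are almost surely distinct, so $S$ consists of the $k$ best arms. In the **$\varepsilon$-best problem**, $k=1$ and ties are allowed, so $S$ consists of the arms within $\varepsilon$ of the best. We use two properties of $S$.

- **(P1)** An arm that beats a good arm is good. This holds because beating is transitive.
- **(P2)** If at least $k$ arms have means above a number $x$, then at least $k$ good arms do. This holds because the $k$ arms with the largest means, with ties broken arbitrarily, are good.

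#### 1.1.1. THE STOCHASTIC OPTIMIZATION PROBLEM

**Definition 2 (STOCHASTIC REGRET)** *The regret of a policy $P$ is $P[\mathcal D,T]=\mathbf E\sum_{t\le T}\mathbf 1\{a_t\notin S\}$. Its infimum over all policies is $OPT[\mathcal D,T]$. A policy is a $c$-approximation if $P[\mathcal D,T]\le c\cdot OPT[\mathcal D,T]$ for all instances and horizons.*

The optimum uses the likelihoods $D_i(\cdot)$ to foresee how informative each play will be. TS does no such planning. It is natural to compare policies that share this restriction.

**Definition 3 (OBLIVIOUS POLICY)** *A policy is* **oblivious** *if its choice at each step depends only on the horizon, its own random bits, its past plays and rewards, and the prior and past and current posterior laws of $(\mu_1,\dots,\mu_n)$. It has no other access to the likelihoods.*

### 1.2. Results and Techniques

**The Top-$k$ Problem.** Let $\rho_k$ be the infimum of the approximation ratios of oblivious policies. Theorems 12 and 15 show that for every $k\ge2$,
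$$\frac{k(k+1)}2+1\;\le\;\rho_k\;\le\;\frac{k(k+1)}2+3k .$$
The upper bound is achieved by a policy we call *Challenger Matching*, which uses only the current posterior and does not need the horizon. It extends to every nondecreasing loss of the rank that vanishes on the best arm and treats all ranks beyond $k$ alike (Corollary 13). The lower bound holds even if each mean takes only two values.

**The $\varepsilon$-best Problem.** If at most $s\ge2$ arms are ever good at once, the same policy is a $4s$-approximation, and no oblivious policy has ratio below $s$. So the price of tolerance is linear in the number of good arms when tolerance is measured by value, and quadratic when it is measured by rank.

Both upper bounds follow from one inequality, valid for all $k$, $\varepsilon$ and product priors:
$$\mathbf E\sum_{t=1}^T\frac{\mathbf 1\{a_t\notin S\}}{\Lambda(\mathcal D_t)}\le OPT[\mathcal D,T],\qquad\text{where }\ \Lambda(\mathcal D)=\mathbf E_{\mathcal D}\sum_{h\in S}(k+3-b_h).$$

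#### 1.2.1. ANALYSIS ROADMAP

The quadratic term has a simple source. The arm of rank $r\le k$ stops being good only if $k-r+1$ further arms overtake it. We call these its *challengers*. A policy that knows which arms are quick to learn may be able to certify an arm by ruling out just one challenger. An oblivious policy cannot tell which one to try, so it must pay for all $k+(k-1)+\dots+1$ of them.

For a deterministic policy $P$, let $R$ be the random set of arms it plays and let $J\in R$ be the arm it plays last. Define
$$c_h(P)=\Pr[h\in R,\ h\notin S]+\Pr[h\notin R,\ J\notin S].$$
In Section 2 we reduce the guarantee for a policy that plays arm $h$ with probability $\pi_h(\mathcal D)$ to the following precondition. For every product distribution $\mathcal D$ and every deterministic $P$ with at least one step,
$$\sum_h\pi_h\,c_h(P)\;\ge\;\frac1{\Lambda(\mathcal D)}\sum_h\pi_h\,\eta_h .\tag{1}$$
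In Section 3 we define challengers through a monotone coupling and prove (1) with a quadratic potential function. Section 4 proves the lower bounds.

### 1.3. Comparison with Earlier Work

The objective for one correct arm, and the plan of reducing its analysis to a one-step precondition, are due to Guha and Munagala (2014). The exchange argument in Section 2 is that of Sellke and Valiant (2026), restated for our loss. They complete their proof by swapping unobserved arms between two copies of the instance, a step that relies on a unique best arm. Our contribution consists of the policy, the proof of (1), and the lower bounds. For a unique best arm, their ratio of 2 is better than the 4 given by our analysis.

Tolerant objectives have been studied against other benchmarks. Our good arms are the $(\varepsilon,m)$-optimal arms of Kalyanakrishnan and Stone (2010), with $m=k$. Roy Chaudhuri and Kalyanakrishnan (2017) study the sample complexity of finding one such arm. Merlis and Mannor (2021) count plays that are more than $\varepsilon$ from the best and obtain asymptotic frequentist bounds, and Sukenik and Merlis (2026) study a related count for randomized policies. Russo and Van Roy (2022) give information-theoretic bounds for a satisficing form of TS. Ji et al. (2026) study minimax regret with several optimal arms. To our knowledge, none of these works gives a multiplicative comparison with the Bayes-optimal policy for every prior and horizon.

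Two further ideas are borrowed from online algorithms. Choosing an action with probability inversely proportional to its cost is the Harmonic rule of Raghavan and Snir (1994). Our use of memoryless waiting times follows the lower bounds of Motwani et al. (1994) for non-clairvoyant scheduling.

## 2. Dynamic Programming and Precondition (1)

We regard the reward sequence of each arm as drawn in advance, so that all policies run on one probability space. Let $\mathcal D^h$ be the random posterior after one play of arm $h$, and set $OPT[\mathcal D,0]=0$.

**Lemma 4** *For every deterministic policy $P$ with horizon $t\ge1$ and every arm $h$,*
$$\mathbf E\,OPT[\mathcal D^h,t-1]\le P[\mathcal D,t]-c_h(P).$$

**Proof** Let $P'$ play $h$, store the reward, and then simulate $P$ from the start. When $P$ first asks for $h$, it is given the stored reward and no play is made. $P'$ stops after $t$ plays in all.

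If $h\in R$, the two policies play the same multiset of arms. Otherwise $P'$ plays $h$ in place of the final play $J$. Hence
$$P'[\mathcal D,t]=P[\mathcal D,t]+\Pr[h\notin R,\ h\notin S]-\Pr[h\notin R,\ J\notin S]=P[\mathcal D,t]+\eta_h-c_h(P).$$
The first play of $P'$ has expected cost $\eta_h$. Given its reward, the remaining plays form a policy for $\mathcal D^h$, so they cost at least $OPT[\mathcal D^h,t-1]$. ∎

**Lemma 5** *If $\pi$ satisfies (1), the policy that draws $a_t$ from $\pi(\mathcal D_t)$ satisfies*
$$\mathbf E\sum_{t=1}^T\frac{\mathbf 1\{a_t\notin S\}}{\Lambda(\mathcal D_t)}\le OPT[\mathcal D,T].$$

**Proof** Average Lemma 4 over $h\sim\pi$ and apply (1). Then take the infimum over deterministic $P$, which equals $OPT$ because a randomized policy is a mixture of deterministic ones. This gives
$$\frac{\sum_h\pi_h\eta_h}{\Lambda(\mathcal D)}\le OPT[\mathcal D,t]-\sum_h\pi_h\,\mathbf E\,OPT[\mathcal D^h,t-1].$$
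The numerator on the left is the probability that the next play is a mistake. Apply this at each step with the current posterior and remaining horizon, and take expectations. The right sides telescope. ∎

## 3. Challenger Matching: A $k(k+7)/2$-Approximation Analysis

Fix a product distribution $\mathcal D$. If some arm has $\eta_h=0$, our policy plays it and (1) is trivial. Assume from now on that every $\eta_h$ is positive.

### 3.1. The Coupling and the Policy

The first lemma is a standard monotone coupling. It is proved in Appendix A.1.

**Lemma 6** *Suppose $q_h>0$. There is a pair $(Y,X)$ of random mean vectors such that $Y$ has the law of $\mu$ given $h\in S$, $X$ has the law of $\mu$ given $h\notin S$, and every arm that beats $h$ in $Y$ also beats $h$ in $X$.*

Exactly $b_h(Y)<k$ arms beat $h$ in $Y$, and at least $k$ do in $X$. Among the arms that beat $h$ in $X$ but not in $Y$, let $C_h$ be the $k-b_h(Y)$ with the lowest indices. These are the **challengers** of $h$. Put
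$$e_{hj}=q_h\Pr[j\in C_h],\qquad e_j=\sum_h e_{hj},$$
where $e_{hj}=0$ if $q_h=0$.

**Definition 7 (CHALLENGER MATCHING)** *Let $m_j=3q_j+e_j$, computed under the current posterior. Play arm $j$ with probability $\pi_j$ proportional to $m_j/\eta_j$.*

Thus the policy divides its expected *mistakes* among the arms in proportion to $m_j$. Appendix A.2 shows how to sample from $\pi$.

We have $\sum_je_{hj}=\mathbf E[(k-b_h)\mathbf 1\{h\in S\}]$, and so $\sum_jm_j=\Lambda(\mathcal D)$. Precondition (1) is therefore equivalent to
$$\sum_h m_h\,\frac{c_h(P)}{\eta_h}\ge1.\tag{2}$$

### 3.2. The Potential Function

For a fixed set $A$ of arms and an arm $h\notin A$, define
$$M(A)=\Pr[S\cap A=\emptyset],\qquad v_h(A)=\Pr[\text{at least $k$ arms outside $A$ beat $h$}\mid h\notin S].$$
The quantity $v_h(A)$ is a fraction of the risk of playing $h$ that no information about $A$ can remove. Our potential function is $M(A)^2$. It equals 1 on the empty set and does not increase as arms are added.

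**Lemma 8** *For every $A$ and $h\notin A$:*

*(a) $v_h(A)\ge M(A\cup\{h\})$;*

*(b) $v_h(A)\ge M(A)-\sum_{j\in A}e_{hj}$.*

**Proof** If $h\notin S$, then by (P2) at least $k$ good arms beat $h$. If also $S\cap A=\emptyset$, these arms lie outside $A$. Therefore
$$\eta_h\,v_h(A)\ge\Pr[h\notin S,\ S\cap A=\emptyset]=M(A\cup\{h\}),\tag{3}$$
which gives (a).

For (b), consider the coupling of Lemma 6. Suppose $A$ contains no good arm of $Y$ and no arm of $C_h$. By (P1), the arms that beat $h$ in $Y$ lie outside $A$. Together with $C_h$, they form $k$ arms outside $A$ that beat $h$ in $X$. A union bound gives
$$q_h\,v_h(A)\ge\Pr[h\in S,\ S\cap A=\emptyset]-\sum_{j\in A}e_{hj},\tag{4}$$
which is also true when $q_h=0$. Adding (3) and (4) gives (b). ∎

The next lemma bounds the drop in potential along any ordering of arms. The telescoping sum in its proof is the one underlying Lemma 9 of Guha and Munagala (2014).

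**Lemma 9** *Let $R$ be any ordered set of arms, and for $h\in R$ let $A_h$ be the set of arms preceding $h$. Then*
$$1-M(R)^2\le\sum_{h\in R}(2q_h+e_h)\,v_h(A_h).$$

**Proof** Name the arms of $R$ as $1,2,\dots,\ell$ in order. Write $M_i=M(\{1,\dots,i\})$, with $M_0=1$, and $v_i=v_i(A_i)$. The difference $d_i=M_{i-1}-M_i$ is the probability that $i$ is the first good arm in this order, so $0\le d_i\le q_i$. For every $j<i$, Lemma 8(a) also gives $d_i\le M_{i-1}\le M_j\le v_j$. Using both parts of Lemma 8,
$$M_{i-1}^2-M_i^2=d_i(M_{i-1}+M_i)\le d_i\Big(2v_i+\sum_{j<i}e_{ij}\Big)\le2q_iv_i+\sum_{j<i}e_{ij}v_j .$$
Sum over $i$ and use $\sum_{i>j}e_{ij}\le e_j$. ∎

### 3.3. Comparing with an Adaptive Policy

Fix a deterministic policy $P$. Order its set $R$ by time of first play, and define $A_h$ as in Lemma 9. The expressions $M(R)$ and $v_h(A_h)$ denote the deterministic functions above, evaluated at these random sets. Put
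$$\alpha_h=\mathbf E\big[\mathbf 1\{h\in R\}\,v_h(A_h)\big],\qquad\beta_h=\Pr[h\notin R,\ J\notin S].$$

Let $Z_A$ denote the parameters and reward sequences of the arms in a fixed set $A$. It is independent of the means of the arms outside $A$. Until $P$ asks for an arm outside $A$, its execution depends only on $Z_A$. This has two consequences:

- **(I1)** For $h\notin A$, the event $\{h\in R,\ A_h=A\}$ is determined by $Z_A$.
- **(I2)** The event $\{R=A\}$ is determined by $Z_A$. On this event, so are $J$ and $\mu_J$.

**Lemma 10** *For every arm $h$, $\ c_h(P)/\eta_h\ge\alpha_h+\beta_h$.*

**Proof** Fix $A\not\ni h$. The event that at least $k$ arms outside $A$ beat $h$ implies $h\notin S$, has probability $\eta_hv_h(A)$, and is independent of $Z_A$. By (I1),
$$\Pr[h\in R,\ h\notin S]\ge\sum_{A\not\ni h}\Pr[h\in R,\ A_h=A]\,\eta_hv_h(A)=\eta_h\alpha_h .$$
So $c_h(P)\ge\eta_h\alpha_h+\beta_h$, and the lemma follows from $\eta_h\le1$. ∎

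It remains to bound the potential left when $P$ stops. Either the last arm has a low mean and is likely to be a mistake, or it has a high mean and $P$ has paid to find it.

**Lemma 11** $\ \mathbf E[M(R)^2]\le\sum_hq_h(\alpha_h+\beta_h)$.

**Proof** For a fixed set $A$, arm $h$ and number $x$, define
$$\varphi(A,x)=\Pr[\text{at least $k$ arms outside $A$ have means above }x+\varepsilon],$$
$$g_h(x)=\Pr[\text{fewer than $k$ arms other than $h$ have means above }x+\varepsilon].$$
By independence, $\mathbf E\,g_h(\mu_h)=q_h$. If $S\cap A=\emptyset$ and the event defining $g_h(x)$ fails, then the event defining $\varphi(A,x)$ holds by (P2). Hence $M(A)\le\varphi(A,x)+g_h(x)$. Substituting $(R,J,\mu_J)$ for $(A,h,x)$ gives
$$M(R)^2\le M(R)\,\varphi(R,\mu_J)+M(R)\,g_J(\mu_J).$$

Consider the first term. Since $S$ is never empty, $M(R)\le\sum_{h\notin R}q_h$. By (I2), on the event $R=A$ we have $\Pr[J\notin S\mid Z_A]\ge\varphi(A,\mu_J)$. The first term therefore has expectation at most $\sum_hq_h\beta_h$.

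For the second term, $J\in R$ and Lemma 8(a) give $M(R)\le M(A_J\cup\{J\})\le v_J(A_J)$. So the term is at most
$$\sum_h\mathbf 1\{h\in R\}\,v_h(A_h)\,g_h(\mu_h).$$
By (I1), $\mu_h$ is independent of each event $\{h\in R,\ A_h=A\}$. The expectation of this sum is thus $\sum_hq_h\alpha_h$. ∎

**Theorem 12** *For all $k\ge1$, $\varepsilon\ge0$, product priors $\mathcal D$ and horizons $T$, Challenger Matching satisfies*
$$\mathbf E\sum_{t=1}^T\frac{\mathbf 1\{a_t\notin S\}}{\Lambda(\mathcal D_t)}\le OPT[\mathcal D,T].$$
*In particular, it is a $\big(\frac{k(k+1)}2+3k\big)$-approximation for the top-$k$ problem. It is a $4s$-approximation for the $\varepsilon$-best problem if $|S|\le s$ almost surely.*

**Proof** Take expectations in Lemma 9, add Lemma 11, and apply Lemma 10:
$$1\le\sum_h(2q_h+e_h)\alpha_h+\sum_hq_h(\alpha_h+\beta_h)\le\sum_hm_h(\alpha_h+\beta_h)\le\sum_hm_h\frac{c_h(P)}{\eta_h}.$$
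This is (2), so Lemma 5 gives the first claim.

In the top-$k$ problem, $b_h$ takes each of the values $0,\dots,k-1$ exactly once on $S$. Hence $\Lambda(\mathcal D_t)=\frac{k(k+1)}2+3k$ almost surely. In the $\varepsilon$-best problem, $\Lambda(\mathcal D_t)=4\,\mathbf E_{\mathcal D_t}|S|\le4s$. ∎

The same argument allows partial credit. The proof is in Appendix A.3.

**Corollary 13** *In the top-$k$ problem, suppose a play of $h$ instead costs $L(b_h)$, where $L$ is nondecreasing, $L(0)=0$, and $L(b)=1$ for $b\ge k$. Then there is an oblivious $\big(\frac{k(k+1)}2+3k\big)$-approximation.*

## 4. Two-point Priors: A Lower Bound of $k(k+1)/2+1$

A **probing strategy** learns the exact means of arms one at a time, adaptively and deterministically, and then names an arm that is always good. We first show that an oblivious policy loses a factor $n$ if any one of the $n$ arms can be made to bear essentially all the risk of probing.

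**Lemma 14** *Consider a family of product priors on $n$ positive means, indexed by $\zeta\in(0,1)$, with every $\eta_j>0$. Suppose that for each arm $a$ there is a probing strategy $\Sigma_a$ such that, as $\zeta\to0$,*
$$\Pr[\Sigma_a\text{ probes }j,\ j\notin S]=o(\eta_j)\qquad\text{for all }j\ne a.\tag{5}$$
*Then no oblivious policy is a $c$-approximation for any $c<n$.*

**Proof** Fix $\delta\in(0,1)$. We define one instance for each arm $a$, all with the same prior on the means. In instance $a$, let $\gamma_a=\delta\eta_a$ and $\gamma_j=\delta^2\eta_j$ for $j\ne a$. A play of arm $j$ yields $\mu_j/\gamma_j$ with probability $\gamma_j$, and $0$ otherwise. A zero reward leaves the posterior unchanged, and a nonzero reward reveals $\mu_j$.

*The optimum.* In instance $a$, follow $\Sigma_a$, probing an arm by playing it until it yields a nonzero reward. Then play the named arm forever. A probe of $j$ takes $1/\gamma_j$ plays in expectation, independently of the means. For every $T$, therefore,
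$$OPT\le\sum_j\frac{\Pr[\Sigma_a\text{ probes }j,\ j\notin S]}{\gamma_j}\le\frac1\delta+\frac{o(1)}{\delta^2}.$$
Fix $\zeta$ so small that this is at most $(1+\delta)/\delta$ for every $a$.

*An oblivious policy.* Fix $T$ and the random bits of the policy. As long as all rewards are zero, it makes the same plays $j_1,\dots,j_T$ in all $n$ instances. Let $x_t=\sum_{u<t}\eta_{j_u}$, and let $x_t^a$ be the part of this sum with $j_u=a$.

We have $1-\gamma\ge e^{-\gamma/(1-\delta)}$ for $0\le\gamma\le\delta$. So in instance $a$, the first $t-1$ rewards are all zero with probability at least
$$\exp\Big(-\frac{\delta x_t^a+\delta^2x_t}{1-\delta}\Big).$$
This event is independent of the means. Since $\sum_ax_t^a=x_t$, convexity shows that the average of this bound over $a$ is at least $e^{-rx_t}$, where $r=(\delta/n+\delta^2)/(1-\delta)$. The regret, averaged over the instances, is thus at least
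$$\sum_{t=1}^T\eta_{j_t}e^{-rx_t}\ge\int_0^{x_{T+1}}e^{-rx}\,dx\ge\frac{1-e^{-rT\min_j\eta_j}}r .$$
The right side does not depend on the random bits, and it exceeds $(1-\delta)/r$ for large $T$. On some instance, the ratio to the optimum is then at least
$$\frac{(1-\delta)^2}{(1+\delta)(1/n+\delta)},$$
which tends to $n$ as $\delta\to0$. ∎

**Theorem 15** *(a) For the top-$k$ problem with $k\ge2$, no oblivious policy has approximation ratio below $\frac{k(k+1)}2+1$.*

*(b) For the $\varepsilon$-best problem with $|S|\le s$, where $s\ge2$, no oblivious policy has approximation ratio below $s$.*

**Proof** We begin with (b). Take $s$ arms, each with mean $1$ with probability $\zeta$ and mean $2+\varepsilon$ otherwise. Then $\eta_j=\zeta(1-\zeta^{s-1})$. Strategy $\Sigma_a$ probes $a$ and names it if its mean is high. Otherwise it probes every arm and names a best one. For $j\ne a$ the probability in (5) is at most $\zeta^2$, so Lemma 14 applies.

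We prove (a) in four steps.

*The prior.* Partition $n=1+\frac{k(k+1)}2$ arms into blocks $B_0,B_1,\dots,B_k$, where $|B_0|=1$ and $|B_t|=k-t+1$ for $t\ge1$. For $t=1,\dots,k$, choose one arm $f_t\in B_{t-1}$ and call it a *favorite*. Each arm of $B_t$ is independently *flipped* with probability $\zeta^{k+1-t}$, and is *normal* otherwise. Let $y_t=2(k+1-t)$. The means are as follows.

- The arm $f_1$ has mean $y_0$ if normal and $y_1$ if flipped.
- For $t\ge2$, the arm $f_t$ has mean $y_t$ if normal.
- An arm that is not a favorite has a mean in $(0,1)$ if normal.
- For $t\ge1$, every arm of $B_t$ has a mean in $(y_t,y_t+1)$ if flipped.

The values within the intervals are fixed and distinct, so there are no ties.

*How an arm fails to be good.* Give each arm of $B_t$ the weight $k+1-t$. The set of flipped arms equals $F$ with probability $(1+o(1))\zeta^{w(F)}$, where $w(F)$ is the total weight of $F$. We claim that for each arm $j$, among the sets $F$ that make $j\notin S$, there is a unique one $F_j$ of least weight.

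- If $j$ is not a favorite, then $F_j=\emptyset$. With no flips, the $k$ favorites beat $j$.
- If $j=f_1$, then $F_j=B_0\cup B_1$. When normal, $f_1$ is the best arm. When flipped, it is beaten exactly by the flipped arms of $B_1$, and all $k$ of them are needed.
- If $j=f_t$ with $t\ge2$, then $F_j=B_t$. The mean of $f_t$ is always at least $y_t$. Apart from $f_1,\dots,f_{t-1}$, only flipped arms of $B_1\cup\dots\cup B_t$ can beat it, so at least $k-t+1$ of these must flip. The unique lightest such set is $B_t$, and flipping exactly $B_t$ does put $k$ arms above $f_t$.

There are finitely many sets $F$. Hence $\eta_j>0$, and
$$\Pr[j\notin S\text{ and the flipped set is not }F_j]=o(\eta_j).\tag{6}$$

*The strategies.* Let $a\in B_t$. Strategy $\Sigma_a$ probes the list $a,f_t,f_{t-1},\dots,f_1$, which has one arm from each of $B_t,B_{t-1},\dots,B_0$, in that order. For $t=0$ the list is just $a=f_1$.

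If all these arms are normal, it names $f_1$, which is then the best arm. Otherwise it leaves the list at the first flipped arm, say in block $B_u$. It then probes all remaining arms except $f_u$ (all remaining arms if $u=0$), and names the best arm it has probed. That arm is one of the two best overall, so it is good because $k\ge2$.

*Verifying (5).* By (6), it is enough to show that $\Sigma_a$ does not probe $j\ne a$ when the flipped set is $F_j$.

- If $j$ is not a favorite, nothing is flipped. Only $a$ and favorites are probed.
- Suppose $j=f_u$ with $u>t$. Then $u\ge2$, since $u=1$ would force $a=f_1=j$. So $F_j=B_u$, and no arm of the list is flipped. Only the list is probed, and it does not contain $j$.
- Suppose $j=f_u$ with $u\le t$. The first flipped arm of the list is its member of $B_u$, which comes just before $f_u$. The strategy leaves the list there and skips $f_u$.

Lemma 14 now gives (a). ∎

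## 5. Conclusion

A guarantee that is independent of the number of arms and the horizon survives when any of the $k$ best arms is correct, but it needs a policy other than TS, and its factor is $k^2/2+O(k)$. Our bounds on $\rho_k$ differ by $3k-1$, and we leave the exact value open. We conjecture that $\rho_k=1+\frac{k(k+1)}2$. At $k=1$ this expression is the factor 2 of Thompson Sampling. The first open case is whether an oblivious policy achieves the factor 4 when either of the two best arms will do.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 6

Put $\xi_h=-\mu_h$ and $\xi_j=\mu_j$ for $j\ne h$. These variables are independent, and the event $W=\{h\notin S\}$ is increasing in each of them. So $\Pr[W\mid\xi_1,\dots,\xi_i]$ is nondecreasing in $\xi_i$.

Given $W$ and the earlier coordinates, $\xi_i$ therefore has a nondecreasing density with respect to its unconditional law, and so stochastically dominates that law. Given the complement of $W$ and the earlier coordinates, its density is nonincreasing, and it is dominated by the unconditional law. Both statements hold whatever the earlier coordinates are.

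Generate $X$ given $W$, and $Y$ given its complement, one coordinate at a time. At each coordinate, apply the two conditional quantile functions to the same fresh uniform variable. Then $\xi_i(X)\ge\xi_i(Y)$ for all $i$. That is, $X_h\le Y_h$ and $X_j\ge Y_j$ for $j\ne h$, which proves the lemma. ∎

### A.2. Sampling from Challenger Matching

Let $\kappa=\sum_hq_h\ge1$ and $\eta_{\min}=\min_h\eta_h>0$. Repeat the following trial until an arm is accepted.

1. Draw $h$ with probability $q_h/\kappa$, and draw $C_h$ using the coupling above.
2. Fill $k+3$ slots with three copies of $h$ and the arms of $C_h$, leaving the remaining slots empty.
3. Choose a slot uniformly. If it holds an arm $j$, accept $j$ with probability $\eta_{\min}/\eta_j$.

A trial accepts $j$ with probability $\frac{m_j\eta_{\min}}{\kappa(k+3)\eta_j}$, so the accepted arm has law $\pi$.

Next, $\sum_jq_j\eta_{\min}/\eta_j\ge1/2$. If $\eta_{\min}\le1/2$, the arm attaining it contributes this much alone. Otherwise every ratio $\eta_{\min}/\eta_j$ exceeds $1/2$. Since $m_j\ge3q_j$, the expected number of trials is at most $\kappa(k+3)$, which is $k(k+3)$ in the top-$k$ problem.

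Given $\mu_h$ and any other fixed coordinates, $b_h$ is a constant plus a sum of independent Bernoulli variables. For finitely supported posteriors, all the probabilities used in a trial can therefore be computed by convolution, with a number of arithmetic operations polynomial in $n$ and the support sizes.

### A.3. Proof of Corollary 13

Write $L(b)=\sum_{u=1}^kw_u\mathbf 1\{b\ge u\}$, where $w_u=L(u)-L(u-1)\ge0$ and $\sum_uw_u=1$. A superscript $u$ denotes a quantity defined with $u$ in place of $k$. Keep $S$, $q_h$, $M$ and $\Lambda$ as before, and redefine
$$\eta_h=\sum_uw_u\eta_h^u,\qquad c_h=\sum_uw_uc_h^u .$$
The proofs of Lemmas 4 and 5 apply to the new loss without change. If some $\eta_h=0$, play $h$. Otherwise redefine $e_{hj}$ and $v_h(A)$ as the averages of $e_{hj}^u$ and $v_h^u(A)$ with weights $w_u\eta_h^u/\eta_h$, omitting terms of weight zero, and use Definition 7.

Since $S^u\subseteq S$, we have $M^u\ge M$. Averaging Lemma 8 over $u$ shows that it holds for the new quantities, and Lemmas 9 and 11 follow as before. Lemma 10 also follows by averaging, because $\eta_h\le1$ and $J\notin S$ implies $J\notin S^u$ for every $u$. Hence (2) holds.

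Finally, $\sum_je_{hj}^u=\mathbf E(u-b_h)^+\le\mathbf E(k-b_h)^+$. So $\sum_jm_j\le\Lambda=\frac{k(k+1)}2+3k$, and (2) implies (1). ∎
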